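# The average number of steps of the 2n-ray algorithm on separable Brownian complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the pivot steps in one cycle of the $2n$-ray algorithm for the nonlinear complementarity problem with lower and upper bounds. The problem is separable, with independent Brownian motions as its components, and $n$ is fixed. On the unit cube, with grid size $1/m$ and a random starting point, the expected number of steps lies between two constant multiples of $m^{\gamma_n}$, where $\gamma_n=(1+\sqrt{1+8n})/4$. On the nonnegative orthant, starting at the origin, the typical number has order $m^{\gamma_k}$ when the solution found lies on a face of dimension $k\ge1$. The proof determines the length of the route of $n$ mountain climbers on independent Gaussian random walks. For two climbers the exponent is the one found by Pete in corner percolation.

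*Key words:* Simplicial algorithm, complementarity problem, average-case analysis, mountain climbing problem, random walk.

## 1. Introduction

Let $f$ be a continuous function from a box $C=\{x\in R^n\mid a\le x\le b\}$ into $R^n$. The complementarity problem with lower and upper bounds asks for an $x\in C$ such that

$$f_j(x)\ge0\ \text{ whenever } x_j<b_j,\qquad f_j(x)\le 0\ \text{ whenever } x_j>a_j .$$

Van der Laan and Talman [10] adapted their $2n$-ray algorithm [9] to this problem and measured its cost by the number of linear programming pivot steps. Along their path, the approximations to the components $f_j$ of all moving variables have the same absolute value. This ties together equations that may have nothing to do with each other. When one component passes a local extremum, all other moving variables have to turn back. We ask what this costs on average.

The classical efficiency measure for a triangulation counts the simplices met by a straight segment (Todd [18]), which suggests a cost proportional to $m$ for grid size $1/m$. Worst-case bounds exponential in $n$ were given by Todd [20] for affine functions and by Hirsch, Papadimitriou and Vavasis [7] for general ones. Average-case results, such as [1] and [21], concern linear problems. For an affine gradient without bounds the path is that of the Lasso, whose worst-case and smoothed complexity are treated in [13] and [12]. We know of no earlier determination of a nonlinear average growth rate in $m$ for a simplicial algorithm.

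We take $f_j(x)=W_j(x_j)$ with independent Brownian motions $W_j$. Separability isolates the cost of tying the equations together, and Brownian models are customary in the average-case analysis of zero finding [6]. For the unit cube and a random starting point we prove that the expected number of steps has the exact order

$$m^{\gamma_n},\qquad \gamma_n=\frac{1+\sqrt{1+8n}}{4}. \tag{1.1}$$

Thus $\gamma_1=1$, $\gamma_2=1.28\ldots$, $\gamma_3=3/2$, $\gamma_6=2$, and $\gamma_n$ grows like $\sqrt{n/2}$. With probability close to one, the number of steps has the same order whenever the solution found is interior. For the orthant and the origin as starting point, the typical order is $m^{\gamma_k}$, where $k\geq 1$ is the dimension of the face containing the solution found.

For separable $f$ the path solves the mountain climbing problem [22, 5], in which $n$ climbers must traverse $n$ mountains while keeping equal altitudes. The closest earlier result is due to Pete [16]. He showed that contours in corner percolation, which consist of routes of two climbers on simple random walks, have expected length with exponent $(1+\sqrt{17})/4$. So the value of $\gamma_2$ is his, and our contribution is the law for every $n$. Pete subtracts the smaller closed contours from a planar level set and arrives at a differential equation of order six. We count the reversals of the route directly and obtain an equation of order two in every dimension. The pairing of extrema that we use is that of persistence theory [3], and ordering the pairs by size goes back to Neveu and Pitman [14] and to the renormalization method of [11].

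Section 2 describes the random problem and identifies the path with a route of climbers. Section 3 derives a counting formula for arbitrary mountains. In Section 4 this formula is averaged and the main result, Theorem 4.6, is proved. Section 5 contains some remarks, and the Appendix supplies one random walk estimate.

## 2. The 2n-ray algorithm and the random problem

Let $F$ be the piecewise linear approximation to $f$ on the $K'$-triangulation with grid size $1/m$, $m\ge2$, and let the grid point $v$ be the starting point. The algorithm follows, from $\alpha=\infty$ to $\alpha=0$, the path of pairs $(x,\alpha)$ that satisfy Condition P of [10]:

$$\begin{array}{llll}
F_j(x)=-\alpha&\text{if } v_j<x_j<b_j,\qquad &F_j(x)=\alpha&\text{if } a_j<x_j<v_j,\\
F_j(x)\le-\alpha&\text{if } x_j=b_j>v_j, &F_j(x)\ge\alpha&\text{if } x_j=a_j<v_j,\\
F_j(x)\ge-\alpha&\text{if } x_j=v_j<b_j, &F_j(x)\le\alpha&\text{if } x_j=v_j>a_j.
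\end{array}$$

It makes one pivot step for each simplex that it generates. Let $N$ be the number of steps and $x^*$ the approximate solution found. Let $k$ be the dimension of the smallest face of $C$ containing $x^*$, and $\bar k$ the largest dimension of a generated simplex.

**Definition 2.1.** Let $W_1,\dots,W_n$ be independent standard Brownian motions with standard normal initial values, and let $f_j(x)=W_j(x_j)$. In the *cube model*, $C=[0,1]^n$ and $v$ is uniform on the interior grid points, independently of $f$. In the *orthant model*, $C=R^n_+$ and $v=0$.

In the orthant model a variable with $W_j(0)>0$ stays at zero and causes no pivot step. Such variables are discarded. Throughout, $c$ denotes positive constants. These and the constants implied by $O(\cdot)$ depend only on $n$.

**Definition 2.2.** Let $R>0$. A *mountain* is a sequence $(y,s_1,\dots,s_h,z)$, $h\ge0$, with *ends* $y\in(R,\infty]$ and $z\in[-\infty,0)$ and *inner terms* $s_i\in(0,R)$. Its *profile* is a continuous function $H$ on $[0,h+1]$ which takes these values at the integers and is strictly monotone on each *step* $[i,i+1]$. A *system* consists of $n$ mountains all of whose inner terms are distinct.

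For a system, consider the set

$$\Lambda=\{\xi\mid H_1(\xi_1)=\dots=H_n(\xi_n)\in[0,R]\}.$$

We call $\xi_j$ the position of climber $j$ and the common value the *height*. At most one climber is at an inner term at any point, and $\Lambda$ is locally parametrized by the position of that climber. Hence $\Lambda$ is a compact one-dimensional manifold. It has two boundary points, the unique points of height $R$ and of height $0$. The arc joining them is the *route*.

The points at which a climber is at an inner term cut the route into *pieces*, at most one in each product of steps. Let $L$ be the number of pieces, and let $L_S$ be this number for the subsystem $S\subset\{1,\dots,n\}$, with $L_\emptyset=1$. The route projects onto the route of every subsystem, since its projection is connected and contains both boundary points. In particular $L_S\le L$.

To variable $j$ we attach the following mountain. With $\epsilon_j$ the sign of $f_j(v)$, put $y=\infty$ and

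$$s_i=\epsilon_j\sqrt m\;W_j\bigl(v_j-\epsilon_j(i-1)/m\bigr),\qquad i=1,2,\dots.$$

The first negative term is the end $z$. If the bound on $x_j$ is reached with all terms positive, we put $z=-\infty$. Any $R$ above all inner terms may be used.

**Lemma 2.3.** *With probability one the path is nondegenerate, it corresponds to the route of these mountains, and*

$$L\le N\le\Bigl(1+\binom n2\Bigr)L.$$

*The dimension of the current simplex is the number of climbers on a step between two finite terms, and $k$ is the number of mountains with finite $z$.*

**Proof.** Each simplex lies in a grid cell, so $F_j$ is the linear interpolant of $W_j$ in the single variable $x_j$. Condition P therefore splits into $n$ conditions on the pairs $(x_j,\alpha)$.

Suppose $f_j(v)<0$, the other case being symmetric. The relevant component of the $j$th solution set starts with the half-line $x_j=v_j$, $\alpha\ge-f_j(v)$. It continues along the graph of $-F_j$ to its first zero. If there is no zero, it ends with the segment $x_j=b_j$, $0\le\alpha\le -F_j(b_j)$. This is the profile of mountain $j$, with height $\sqrt m\,\alpha$. So the path is the route, and the last two assertions follow.

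Inside a cell the simplex is determined by the order of the distances of the moving variables from the corner nearest to $v$. On a piece these distances are affine in $\alpha$, so each pair changes order at most once. This gives the bounds on $N$. Two changes of simplex coincide, or one occurs at $\alpha=0$, only if the grid values satisfy one of countably many nontrivial polynomial equations. This has probability zero. ∎

## 3. The route of the climbers

In this section the mountains are arbitrary. Let $I=(p,q)\subset(0,R)$ be an interval whose endpoints are not inner terms.

A *passage* of a mountain, or of the route, through $I$ is a component of the set where its height lies in $I$. It is a *crossing* if its two endpoints have different heights, and a *return* otherwise. The terms inside a passage of a mountain form its *block*, and the two adjacent terms are its *ends*. The *depth* of a return is the term of its block farthest from the level at which it enters. We write $Z(I)=Z(p,q)$ for the number of crossings of $I$ by the route.

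**Definition 3.1.** The *$I$-outline* of a mountain is obtained by deleting the block of each crossing of $I$ and replacing the block of each return by its depth.

**Lemma 3.2.** *If two systems have the same $I$-outlines, their routes coincide at heights outside $I$ and visit the same products of passages in the same order. Corresponding passages of the routes have the same range of heights. A product of crossings contains at most one passage of the route, and this is a crossing.*

**Proof.** Outside $I$ the two sets $\Lambda$ are the same up to parametrization. Suppose the route enters a product $\pi_1\times\dots\times\pi_n$ of passages, say at height $q$. It leaves at a different point, at which every climber is again at an endpoint of its passage.

If all $\pi_j$ are crossings, there are only two such points, and the route leaves at height $p$. Otherwise let $\pi_i$ be the return with the highest depth $d$. The height cannot fall below $d$, so no other climber can reach the other endpoint of its passage. Hence climber $i$ changes endpoints, the others do not, and the lowest height attained is $d$. In both cases the exit point and the range are determined by the outlines. ∎

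**Definition 3.3.** A *fold* $w$ of a mountain is a block of consecutive inner terms, with minimum $p$ and maximum $q$, whose two adjacent terms satisfy $y'>q$ and $z'<p$, and in which $p$ comes before $q$ when the block is read from $y'$ to $z'$. We put $J_w=(p,q)$.

A fold is the block of a crossing of a slightly enlarged interval $J_w^+$. Its *multiplicity* $M(w)$ is the number of crossings of $J_w^+$ by the route that use this crossing of the mountain.

**Lemma 3.4.** *With the sum taken over the folds of all mountains,*

$$Z(I)=1+2\sum_{w:\,J_w\supset I}M(w). \tag{3.1}$$

**Proof.** For $0<p<q<R$ put $p^\pm=p\pm\epsilon$ and $q^\pm=q\pm\epsilon$ with $\epsilon$ small, and let

$$\Delta(p,q)=Z(p^+,q^-)-Z(p^-,q^-)-Z(p^+,q^+)+Z(p^-,q^+).$$

This vanishes unless $p$ and $q$ are inner terms. We claim that it equals $2M(w)$ if $(p,q)=J_w$ for a fold $w$, and is zero otherwise.

Every crossing counted in $\Delta$ lies in a passage of the route through $(p^-,q^+)$. Consider one such passage. By symmetry assume that it enters at the top, and suppose it contains $r$ crossings of $(p^+,q^-)$. If it is a crossing, then $r$ is odd and it contributes $r-1$ to $\Delta$. If it is a return, then $r$ is even and it contributes $\max(r-2,0)$. So only $r\ge3$ matters.

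Let the passage lie in $\pi_1\times\dots\times\pi_n$, and let $\pi_j$ contain $r_j$ crossings of $(p^+,q^-)$. By Lemma 3.2, $r\le\prod_j r_j$. A passage $\pi_j$ that does not contain the term $p$ has $r_j=1$ if it is a crossing and $r_j=0$ if it is a return. The passage containing $p$ has $r_j\le2$, unless it is a crossing that rises to $q$ between the term $p$ and its lower endpoint. In that case its block is a fold and $r_j=3$.

Thus $r\ge3$ only for the crossings counted by $M(w)$. For each of these $r=3$, because the climber must pass both $p$ and $q$. This proves the claim.

Now let $I=(p,q)$ and sum $\Delta(p',q')$ over $p'<p$ and $q'>q$. The sum telescopes to $Z(p,q)-Z(0,q)-Z(p,R)+Z(0,R)$. Each of the last three numbers is $1$, because the route attains the heights $0$ and $R$ only once. ∎

We need three further facts. First, let $Z_{-j}$ count crossings for the system without mountain $j$, with $Z_{-1}=1$ if $n=1$. If $w$ is a fold of mountain $j$ and $J_w\supset I$, then

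$$M(w)\le Z_{-j}(I). \tag{3.2}$$

Indeed, the crossings counted by $M(w)$ use distinct tuples of crossings of the other mountains. They therefore project onto distinct crossings of $J_w^+$ by the route of the subsystem, and each of these contains a crossing of $I$.

Second,

$$L\ge\sum_w M(w). \tag{3.3}$$

Each crossing counted by $M(w)$ contains a point where the climber is at the lowest term $p$ of $w$. This term determines $w$, since $q$ is the smaller of the two maxima reached on either side of $p$ before the sequence drops below $p$. So all these points are distinct.

Third, define

$$Z_t(I)=1+2\sum_{w:\,J_w\supset I,\ |J_w|>t}M(w).$$

**Lemma 3.5.** *Deleting the block of a crossing of an interval $J$, or a fold $w$ with $J_w=J$, does not change $Z_{|J|}(I)$.*

**Proof.** By the proof of Lemma 3.4, $Z_{|J|}(I)$ is determined by the numbers $Z(I')$ with $|I'|>|J|$. At most one endpoint of such an $I'$ lies in $J$, or in $J^+$ if the enlargement is small enough. By Lemma 3.2, each passage of the route through that interval attains this level after the deletion if and only if it did so before. The number of alternations between the two endpoints of $I'$ is therefore unchanged. ∎

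## 4. The number of pivot steps

The laws of the mountains of Section 2 do not have product form, because of the bounds. We first treat mountains whose laws do, and afterwards compare.

Let $\varphi$ be the standard normal density. Put $\varphi(s,t)=\varphi(s-t)$ for finite $s$ and $t$. Put $\varphi(s,t)=1$ if exactly one argument is infinite, and $\varphi(s,t)=0$ if both are. For an interval $J$ let

$$g_J(y,z)=\sum_{h\ge0}\int_{J^h}\varphi(y,s_1)\varphi(s_1,s_2)\cdots\varphi(s_h,z)\,ds,$$

where the term for $h=0$ is $\varphi(y,z)$.

**Definition 4.1.** A *bridge* in a bounded interval $J$ with ends $y$ and $z$ is a random sequence $(y,s_1,\dots,s_h,z)$, of random length, whose density is the above integrand divided by $g_J(y,z)$. A *bridge system* consists of $n$ independent bridges in $(0,R)$, with arbitrary fixed ends $y_j>R$ and $z_j<0$.

The product form gives the following Markov property. Given the $I$-outlines of a bridge system, the blocks of the passages through $I$ are independent. The block of a crossing is a bridge in $I$. The block of a return consists of its depth and two bridges in the interval between the depth and the level of entry.

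**Lemma 4.2.** *For a bridge in an interval of length at most $\ell$, $E(h+1)^2$ is bounded by a number depending only on $\ell$.*

**Proof.** Let $\theta<1$ be the normal measure of $(-\ell/2,\ell/2)$. For $h\ge2$ fix $s_1$ and $s_h$. The factors not involving $y$ or $z$, integrated over the remaining terms, give at most $\theta^{h-2}$. For $h=2$ they give at least $\varphi(\ell)$. So the probability of $h$ inner terms is at most $\theta^{h-2}/\varphi(\ell)$. ∎

For a crossing $\pi$ of $J=(p,q)$ with ends $y>q$ and $z<p$, not both infinite, define

$$\rho(\pi)=\frac{g_J(y,p)\,g_J(p,q)\,g_J(q,z)}{g_J(y,z)}.$$

The next lemma is proved in the Appendix.

**Lemma 4.3.** *There are absolute constants $A\geq 1$ and $\ell_0\ge2A$ such that $\rho(\pi)\le(|J|-A)^{-2}$ whenever $|J|\ge\ell_0$. If both ends are finite, then also $\rho(\pi)\ge(|J|+A)^{-2}$.*

Let $\Phi(\pi)\ge0$ depend only on $J$, on the system with the block of $\pi$ deleted, and on the place of that block. For a fold, define $\Phi(w)$ from the same data with $J=J_w$. Then for each mountain of a bridge system

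$$E\sum_w\Phi(w)=\iint_{0<p<q<R}E\sum_{\pi\text{ crossing }(p,q)}\rho(\pi)\Phi(\pi)\,dp\,dq, \tag{4.1}$$

where folds and crossings with two infinite ends are omitted. To see this, fix the sequence that remains after the deletion. On the left, the folds with extremes $p$ and $q$ that can be inserted between $y$ and $z$ have total weight $g_J(y,p)g_J(p,q)g_J(q,z)\,dp\,dq$. On the right, the blocks that can be inserted have total weight $g_J(y,z)$. The other factors agree. This is an identity of the Nguyen–Zessin type [15].

Let $M(\pi)$ be the number of crossings of $J$ by the route that use $\pi$. By Lemma 3.2 it is an admissible $\Phi$, and for a fold it gives the multiplicity. For *each* of the $n$ mountains,

$$\sum_{\pi\text{ crossing }J}M(\pi)=Z(J). \tag{4.2}$$

This is how $n$ enters the exponent.

Let $\nu=\nu_n=2\gamma_n-1$, so that $\nu(\nu+1)=2n$, and let $\nu_0=0$. The function

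$$\psi(s,t)=\frac{t}{2\nu+1}\Bigl[(t/s)^{\nu}-(s/t)^{\nu+1}\Bigr],\qquad 0<s\le t,$$

satisfies $s^2\psi_{ss}=2n\psi$, $\psi(t,t)=0$ and $\psi_s(t,t)=-1$. Hence the Volterra equation

$$V(s)=B(s)+2n\int_s^R\frac{t-s}{t^2}V(t)\,dt \tag{4.3}$$

has the solution

$$V(s)=B(s)+2n\int_s^R\frac{\psi(s,t)}{t^2}B(t)\,dt,$$

which equals $\psi(s,R)$ when $B(s)=R-s$. The kernel is nonnegative. So, by iteration, bounded subsolutions on an interval $[s_0,R]$ with $s_0>0$ lie below the solution, and bounded supersolutions lie above it.

**Lemma 4.4.** *For a bridge system with finite ends and $R\ge1$, $EL\ge cR^{2\gamma_n}$.*

**Proof.** Since $L\ge1$, we may assume $R\ge4\ell_0$. Let

$$V(s)=\int_0^{R-s}EZ(p,p+s)\,dp.$$

This is bounded by Lemma 4.2, because $Z\le L\le\prod_j(h_j+1)$. Integrating (3.1) and using (4.1), (4.2) and Lemma 4.3, we obtain for $s\ge\ell_0$

$$V(s)=R-s+2E\sum_w(|J_w|-s)_+M(w)\ \ge\ R-s+2n\int_s^R\frac{t-s}{(t+A)^2}V(t)\,dt .$$

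Shifting the variables by $A$ and comparing with (4.3) gives $V(s)\ge\psi(s+A,R+A)$. For $\ell_0\le s\le2\ell_0$ this is at least $cR^{\nu+1}$. By (3.3) and (4.1),

$$EL\ge n\int_{\ell_0}^{2\ell_0}\frac{V(t)}{(t+A)^2}\,dt\ge cR^{\nu+1}.\qquad∎$$

**Lemma 4.5.** *For every bridge system with $R\ge1$, $\|L\|_2=O(R^{2\gamma_n})$.*

**Proof.** By Lemma 4.2 we may assume $R\ge4\ell_0$. Let $U(\ell)$ be the supremum of $\|Z(I)\|_2$ over the intervals of length $\ell$. It is finite and nonincreasing. We first show, by induction on $n$, that

$$U(\ell)=O\bigl((R/\ell)^{\nu_n}\bigr),\qquad \ell_0\le \ell\le R. \tag{4.4}$$

Fix $I$ of length $\ell$. Write $Z=Z(I)$, $Z_t=Z_t(I)$ and $Z^*=\max_jZ_{-j}(I)$. Then $\|Z^*\|_2=O((R/\ell)^{\nu_{n-1}})$, by induction or, for $n=1$, by definition.

Almost surely the folds have distinct lengths. Adding them in order of decreasing length gives, for $t\geq\ell$,

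$$Z_t^2=1+\sum_{w:\,J_w\supset I,\ |J_w|>t}\bigl(4M(w)Z_{|J_w|}+4M(w)^2\bigr).$$

By (3.1) and (3.2) the squares contribute at most $2Z^*Z$. Each mountain has at most one fold with two infinite ends, and the mixed terms of these folds contribute at most $4nZ^*Z$.

To the other mixed terms we apply (4.1), as Lemma 3.5 allows, and then Lemma 4.3, (4.2) and the Cauchy–Schwarz inequality. The intervals of length $s$ containing $I$ have their lower endpoints in a set of measure at most $s-\ell$. We obtain

$$\|Z_t\|_2^2\le(4n+3)\|Z^*\|_2\|Z\|_2+4n\int_t^R\frac{s-\ell}{(s-A)^2}\,U(s)\,\|Z_s\|_2\,ds .$$

Call the right side $Y(t)$. Since $\|Z_t\|_2\le\sqrt{Y(t)}$, we have $-(\sqrt Y)'(t)\le2n(t-\ell)(t-A)^{-2}U(t)$ almost everywhere. Integrate from $\ell$ to $R$, use $Z_\ell=Z$, and take the supremum over $I$. This yields

$$U(\ell)\le O\Bigl(\sqrt{(R/\ell)^{\nu_{n-1}}U(\ell)}\Bigr)+2n\int_\ell^R\frac{t-\ell}{(t-A)^2}U(t)\,dt .$$

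Let $\Theta<\infty$ be the supremum of $U(\ell)(\ell/R)^{\nu}$ over $[\ell_0,R]$, and let $\beta=(\nu_{n-1}+\nu_n)/2<\nu$. The first term on the right is $O(\sqrt\Theta\,(R/\ell)^\beta)$. Shifting by $A$ and comparing with (4.3), we get

$$U(\ell)\le O(\sqrt\Theta)\Bigl[(R/\ell)^\beta+\int_\ell^R(t/\ell)^\nu(R/t)^\beta\,\frac{dt}t\Bigr]=O(\sqrt\Theta)\,(R/\ell)^\nu .$$

So $\Theta=O(\sqrt\Theta)$, which proves (4.4).

Now choose $\ell\in[\ell_0,2\ell_0]$ such that $R/\ell$ is an integer, and let $I_i=((i-1)\ell,(i+1)\ell)$ for $0<i<R/\ell$. Call a passage of the route through $I_i$ *deep* if it attains the height $i\ell$. The deep passages, for all $i$ together, cover the route apart from its endpoints.

A deep passage contains a crossing of one of the two halves of $I_i$. So the number of deep passages through $I_i$ has $L^2$-norm at most $2U(\ell)=O(R^\nu)$. By Lemma 3.2 the $I_i$-outlines determine which products of passages they use. A passage in a product with block sizes $h_1,\dots,h_n$ meets at most $\prod_j(h_j+1)$ pieces. Given the outlines, this product has bounded second moment, by the Markov property and Lemma 4.2.

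Minkowski's inequality, first conditionally for each $i$ and then over $i$, gives $\|L\|_2=O(R^{\nu+1})$. ∎

We can now return to the algorithm.

**Theorem 4.6.** *Fix $n\ge1$, let $\gamma_n$ be given by (1.1), and consider the models of Definition 2.1.*

(i) *In the cube model there is a $c>0$ such that for all $m\ge2$*

$$c\,m^{\gamma_n}\le EN\le c^{-1}m^{\gamma_n}.$$

(ii) *In both models, for every $\epsilon>0$ there is a $\delta>0$ such that for all $m\ge2$, with probability at least $1-\epsilon$, either $k=0$ or*

$$\delta\,m^{\gamma_k}\le N\le\delta^{-1}m^{\gamma_{\bar k}}.$$

*In the orthant model $\bar k=k$. In the cube model $\bar k=k=n$ when $x^*$ is interior, and this event has probability bounded away from zero.*

**Proof.** By Lemma 2.3 it suffices to estimate $L$. For $\lambda\ge1$ put $R=\lambda\sqrt m$, and let $\mathcal E_\lambda$ be the event that all finite terms of all mountains lie in $(-R,R)$. In the cube model its complement has probability $O(e^{-c\lambda^2})$. In the orthant model it has probability $O(1/\lambda)$, by optional stopping, since the overshoot of a Gaussian random walk has bounded mean.

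*Comparison with bridges.* Any $h$ consecutive grid values of $\sqrt m\,W_j$ have joint density at most $m^{-1/2}\prod_{i<h}\varphi(s_i-s_{i+1})$. For a mountain with $z=-\infty$, the direction of travel and the number of terms determine $v_j$, which takes any given value with probability at most $2/m$.

Write $P_z$ for the law of the bridge in $(0,R)$ with ends $\infty$ and $z$, and $g=g_{(0,R)}$. The law of a mountain, restricted to sequences with all finite terms in $(-R,R)$, is then at most

$$4m^{-3/2}g(\infty,-\infty)\,P_{-\infty}+2m^{-1/2}\int_{-R}^0g(\infty,z)\,P_z\,dz. \tag{4.5}$$

Here $g(\infty,-\infty)$ is the mean exit time of the Gaussian random walk from $(0,R)$, integrated over the starting point, so it is $O(R^3)$. Also $\int_{-R}^0g(\infty,z)\,dz\le2R$, because the term $h=0$ contributes $R$ and the others give an integrated exit probability. Thus (4.5) has total mass $O(\lambda^3)$.

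The mountains are independent. So on $\mathcal E_\lambda$ the law of any subsystem is at most $O(\lambda^{3n})$ times a mixture of laws of bridge systems. In the orthant model, statements about a subsystem $S$ refer to the event that no variable in $S$ is discarded.

*Upper bounds.* For nonempty $S$, Lemma 4.5 gives

$$E[L_S^2;\,\mathcal E_\lambda]=O\bigl(\lambda^{3n+4\gamma_n}\,m^{2\gamma_{|S|}}\bigr). \tag{4.6}$$

In the cube model take $S=\{1,\dots,n\}$. Apply the Cauchy–Schwarz inequality on $\mathcal E_1$ and on each $\mathcal E_\lambda\setminus\mathcal E_{\lambda-1}$, $\lambda=2,3,\dots$, and sum. This gives the upper bound in (i).

Next, a piece of the route is determined by the set $S$ of climbers on steps with finite terms, by a piece of the route of $S$, and by one of at most two steps for every other climber. Hence

$$L\le2^n\sum_{|S|\le\bar k}L_S .$$

Choosing $\lambda$ large and applying Chebyshev's inequality to (4.6) gives the upper bound in (ii).

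*Lower bounds.* Fix $\lambda$ large and $\eta\in(0,1)$ small. Except with probability $\epsilon/4$, the event $\mathcal E_\lambda$ holds and the first inner term of each mountain exceeds $\eta\sqrt m$. We apply $L\ge L_S$ to the set $S$ of the $k$ mountains with finite $z$.

Fix a nonempty $S$, and consider a bridge system indexed by $S$ with upper ends $\infty$ and finite lower ends. Let $G_0$ be the event that each of its mountains has a first inner term exceeding $\eta\sqrt m$. Divide $(0,\eta\sqrt m)$ into $r$ intervals $I_1,\dots,I_r$ of length $\ell=\eta\sqrt m/r$, and suppose $\ell\ge1$. Let $G_i$ be the event that the first crossing of $I_i$ by the route meets fewer than $c_0\ell^{2\gamma_{|S|}}$ pieces.

By Lemma 3.2 the $I_i$-outlines determine $G_0$, every $G_{i'}$ with $i'\ne i$, and the product of crossings in which the route first crosses $I_i$. On $G_0$ these crossings have finite ends. Given the outlines they form a bridge system in $I_i$, after reversing those that run upward. Lemmas 4.4 and 4.5 and the Paley–Zygmund inequality show that, for a suitable constant $c_0$, the conditional probability of $G_i$ on $G_0$ is at most $1-c$. Therefore

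$$P(G_0\cap G_1\cap\dots\cap G_r)\le(1-c)^r .$$

Return to the original law by (4.5) and sum over $S$. Outside a further event of probability $O(\lambda^{3n})(1-c)^r$, either $k=0$ or

$$L\ge c_0(\eta/r)^{2\gamma_k}m^{\gamma_k}.$$

Choose $r$ large. This proves the lower bound in (ii) for $m\ge(r/\eta)^2$. For smaller $m$ it follows from $N\ge1$ after decreasing $\delta$.

Finally, $k\le\bar k$ always. In the orthant model all mountains end at a finite $z$, so $\bar k=k$. In the cube model the event that $W_j(0)<0<W_j(1)$ for all $j$ has a positive probability independent of $m$, and it implies $k=n$. Applying (ii) with $\epsilon$ equal to half this probability gives the lower bound in (i). ∎

## 5. Concluding remarks

Van der Laan and Talman [10] expected that the modification of Wright's $2^n$-ray algorithm [23] would be particularly attractive. The cube model supports this. That algorithm follows stationary points on $C\cap\{x\mid\max_j|x_j-v_j|\le t\}$. For separable $f$ this set and the problem are both products, so each variable moves at unit speed to $x_j^*$ and stays there. The path reaches the same point $x^*$ and meets only $O(m)$ simplices. The $2n$-ray algorithm thus loses a factor of order at least $m^{\gamma_n-1}$ on average. Merging the simplices of a grid cell, as one does to exploit separability [8, 19], does not remove the loss, since $L$ steps are still needed.

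The lower bounds survive the addition of further bounded variables with arbitrary continuous equations, which may depend on all variables. The conditions on the original pairs $(x_j,\alpha)$ are unchanged, so the path still projects onto the route.

Theorem 4.6 concerns a single cycle. It shows the price of a large refinement of the grid for rough data, and says nothing against a sequence of restarts with small refinement factors. We have not determined the typical order in the cube model when $k<\bar k$. It is also open whether the exponent persists when a smooth coupling term is added to every equation.

## Appendix. Proof of Lemma 4.3

By translation and reflection we may take $J=(0,\ell)$ and $z$ finite. Write $g=g_J$, and let $\ell$ be large. Let $X_i$ be the standard Gaussian random walk, $\tau$ the first time $i\ge1$ with $X_i\notin J$, and $r(s)=P_s(X_\tau\le0)$. The constants here are absolute.

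Call a probability density on $(0,\infty)$ *light* if it is proportional to a mixture of the functions $\varphi(\cdot+t)$, $t\ge0$. Since $\varphi(s+t)\le e^{-s^2/2}\varphi(t)$ for $s,t\ge0$, a light density has mass at most $e^{-s^2/2}$ beyond $s$. Being decreasing, it has value at most $e^{-(s-1)^2/2}$ at $s\ge1$.

Overshoots of the walk have light densities, and so have bounded means. Optional stopping gives $r(s)\ge(\ell-s)/(\ell+O(1))$. Using one additional step for $s>\ell-1$, we find $r(s)\ge c/\ell$ throughout $J$.

*Step 1. The half-line.* By the duality lemma [4, Section XII.2], $u(s)=g_{(0,\infty)}(0,s)$ is the renewal density of the ascending ladder heights. Let $\mu$ be their mean. Their density is $O(e^{-s^2/2})$, because the occupation measure of the walk before its first ascent is, again by duality, a renewal measure, and so is bounded on unit intervals.

If a probability density on $(0,\infty)$ is bounded by an exponentially decreasing function, its renewal density is bounded and converges exponentially fast to the reciprocal of the mean (Stone [17]; see [2, Section VII.2]). Thus $u(s)=1/\mu+O(e^{-cs})$.

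For finite $z\le0$ put $G(s)=g_{(0,\infty)}(s,z)$. Splitting a path at its lowest positive term gives

$$G(s)=\chi(s)+\int_0^s\chi(t)u(s-t)\,dt,\qquad \chi(s)=\varphi(s-z)+\int_0^\infty\varphi(s+t-z)u(t)\,dt .$$

Let $\kappa_z=\mu^{-1}\int_0^\infty\chi$, and let $\bar\chi$ be the light density proportional to $\chi$. Then

$$G(s)=\kappa_z\bigl(1+\mu\bar\chi(s)+O(e^{-cs})\bigr).$$

For $z=0$ we have $G=u$, so $\kappa_0=1/\mu$.

*Step 2. The interval.* For $s\in J$, decomposition at the time $\tau$ gives

$$g(s,z)=G(s)-E_s[G(X_\tau);X_\tau\ge\ell]=\kappa_z\bigl(r(s)+e(s)\bigr),$$

where $|e(s)|\le\mu\bar\chi(s)+O(e^{-cs})$. For $y\in[\ell,\infty]$ put $D_y=\int_J\varphi(y,s)r(s)\,ds$. Then

$$g(y,z)=\varphi(y,z)+\kappa_zD_y+\kappa_z\int_J\varphi(y,s)e(s)\,ds. \tag{A.1}$$

Suppose $y$ is finite, and let $\beta_y=\int_{-\infty}^\ell\varphi(y-s)\,ds$. The density $\varphi(y-\ell+\cdot)/\beta_y$ is light, so $D_y\ge c\beta_y/\ell$. Splitting the integral in (A.1) at $\ell/2$ shows that it is $O(\beta_ye^{-c\ell})$. Moreover,

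$$\varphi(y-z)=O(e^{-(\ell-2)^2/2})\,\varphi(y-\ell+1)\,\varphi(1-z)=O(e^{-(\ell-2)^2/2})\,\beta_y\kappa_z .$$

Hence, uniformly in finite $y\ge\ell$ and $z\le0$,

$$g(y,z)=D_y\kappa_z\bigl(1+O(1/\ell)\bigr). \tag{A.2}$$

For $y=\infty$ we have $D_\infty=\ell/2$ by symmetry, and the integral in (A.1) is $O(1)$. So (A.2) still holds for $z=0$, and it holds as a lower bound on $g(\infty,z)$ for every finite $z$.

Substituting these estimates in the definition of $\rho$ gives

$$\rho\le(D_\ell/\mu)^2\bigl(1+O(1/\ell)\bigr),$$

with the corresponding equality when $y$ is finite.

*Step 3. The constant.* By reflection, $D_\ell=P+O(e^{-\ell^2/2})$, where $P=P_0(X_\tau\ge\ell)$. Start the walk at $0$, and let $\sigma$ be the first time $i\ge1$ with $X_i\le0$. Then $EX_\sigma=-\mu$ and $EX_\tau=0$, and $\sigma=\tau$ unless $X_\tau\ge\ell$. As overshoots have bounded means,

$$\mu=E[X_\tau-X_\sigma;\,X_\tau\ge\ell]=P\,(\ell+O(1)).$$

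Therefore $D_\ell/\mu=1/(\ell+O(1))$, and the lemma follows. ∎

## References

[1] I. Adler and N. Megiddo, "A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension," *Journal of the ACM* 32 (1985) 871–895.

[2] S. Asmussen, *Applied Probability and Queues*, 2nd ed. (Springer, New York, 2003).

[3] H. Edelsbrunner, D. Letscher and A. Zomorodian, "Topological persistence and simplification," *Discrete and Computational Geometry* 28 (2002) 511–533.

[4] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, New York, 1971).

[5] J.E. Goodman, J. Pach and C.K. Yap, "Mountain climbing, ladder moving, and the ring-width of a polygon," *American Mathematical Monthly* 96 (1989) 494–510.

[6] S. Graf, E. Novak and A. Papageorgiou, "Bisection is not optimal on the average," *Numerische Mathematik* 55 (1989) 481–491.

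[7] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity* 5 (1989) 379–416.

[8] M. Kojima, "On the homotopic approach to systems of equations with separable mappings," *Mathematical Programming Study* 7 (1978) 170–184.

[9] G. van der Laan and A.J.J. Talman, "A class of simplicial restart fixed point algorithms without an extra dimension," *Mathematical Programming* 20 (1981) 33–48.

[10] G. van der Laan and A.J.J. Talman, "Simplicial approximation of solutions to the nonlinear complementarity problem with lower and upper bounds," *Mathematical Programming* 38 (1987) 1–15.

[11] P. Le Doussal, C. Monthus and D.S. Fisher, "Random walkers in one-dimensional random environments: Exact renormalization group analysis," *Physical Review E* 59 (1999) 4795–4840.

[12] Y. Li and Y. Singer, "The well tempered Lasso," arXiv:1806.03190 (2018).

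[13] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," arXiv:1205.0079 (2012).

[14] J. Neveu and J. Pitman, "Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion," in: *Séminaire de Probabilités XXIII*, Lecture Notes in Mathematics 1372 (Springer, Berlin, 1989) pp. 239–247.

[15] X.X. Nguyen and H. Zessin, "Integral and differential characterizations of the Gibbs process," *Mathematische Nachrichten* 88 (1979) 105–115.

[16] G. Pete, "Corner percolation on $\mathbb Z^2$ and the square root of 17," *Annals of Probability* 36 (2008) 1711–1747.

[17] C. Stone, "On moment generating functions and renewal theory," *Annals of Mathematical Statistics* 36 (1965) 1298–1301.

[18] M.J. Todd, "On triangulations for computing fixed points," *Mathematical Programming* 10 (1976) 322–346.

[19] M.J. Todd, "Exploiting structure in piecewise-linear homotopy algorithms for solving equations," *Mathematical Programming* 18 (1980) 233–247.

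[20] M.J. Todd, "On the computational complexity of piecewise-linear homotopy algorithms," *Mathematical Programming* 24 (1982) 216–224.

[21] M.J. Todd, "Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems," *Mathematical Programming* 35 (1986) 173–192.

[22] J.V. Whittaker, "A mountain-climbing problem," *Canadian Journal of Mathematics* 18 (1966) 873–882.

[23] A.H. Wright, "The octahedral algorithm, a new simplicial fixed point algorithm," *Mathematical Programming* 21 (1981) 47–69.
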